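\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\cnp}{\textbf{NP}}
\newcommand{\cp}{\textbf{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}~}
\newcommand{\uhead}[1]{\smallskip\noindent\underline{#1}~}

\begin{document}

\title{Efficient Audits Cannot Tell Near-Total Unfairness From Near-Exact Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Total Unfairness Versus Near-Exact Parity}
\institute{}
\maketitle

\begin{abstract}
Davidson and Ravi showed that it is \cnp-complete to decide whether some
combination of protected attributes is under-represented in one of two
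classes. We prove an optimal gap version of their theorem. For every fixed
$\varepsilon>0$ and two classes of $n$ people each, it is \cnp-hard to
distinguish the case where some combination covers all of one class and at most
an $\varepsilon$ fraction of the other from the case where every group has the
same count in both classes up to $n^{\varepsilon}$ people. Earlier
\cnp-hardness results allow a difference of $\varepsilon n$ people in the
second case. Our reduction is deterministic. We also give an algorithm showing
that, under the Exponential Time Hypothesis, $n^{\varepsilon}$ cannot be
replaced by $n^{o(1)}$.

\keywords{Auditing \and Subgroup Fairness \and Hardness of Approximation
\and Agnostic Learning}
\end{abstract}

\section{Introduction and Motivation}

An auditor is given a division of people into classes and must decide whether
some group is treated unfairly. Groups are described by protected status
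variables (PSVs), and there are exponentially many of them. Davidson and Ravi
\cite{DR} formalized the count-based version of this task as Unfairness
Detection in a Single Class (UDSC) and proved it \cnp-complete for two classes.

Their theorem concerns exact thresholds. An auditor might settle for much less,
namely a test that rejects \underline{grossly unfair} divisions, accepts
\underline{extremely fair} ones, and gives any answer in between. Results from
learning theory rule out some such tests. Feldman's theorem on monomials
\cite{Fel,FGKP} shows that it is \cnp-hard to tell a disparity of
$1-\varepsilon$ from a disparity of $\varepsilon$. However, a disparity of
$\varepsilon$ between classes of size $n$ amounts to $\varepsilon n$ people. A
lottery typically balances any fixed group to within $O(\sqrt n)$ people, and a
planned division can do better. How strict must the standard of fairness be
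before a test becomes possible? Our results are the following.

\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item Testing remains \cnp-hard when the fair case balances every group to
within $n^{\varepsilon}$ people and the unfair case has disparity
$1-\varepsilon$ (Theorem~\ref{thm:main}).
\item If some group is out of balance by more than $D$ people, then so is a
group described by $O((D+1)\log^2 n)$ PSVs (Theorem~\ref{thm:short}). Hence the
bound $n^{\varepsilon}$ is best possible under the Exponential Time Hypothesis
(ETH).
\item For agreement maximization with monomials, we lower the \cnp-hard
advantage over $1/2$ from any constant to $n^{-1+\varepsilon}$, where $2n$ is
the number of examples (Corollary~\ref{cor:hard}).
\end{enumerate}

\head{Organization.} Section~\ref{sec:overview} outlines the approach.
Section~\ref{sec:form} defines the problem, and Section~\ref{sec:blocks}
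introduces our main tool. Sections~\ref{sec:hard} and~\ref{sec:limits} state
the hardness result and its limits. Related work and conclusions follow. Proofs
not given in the main text are in the supplement at the end of the paper.

\section{High Level Overview of the Reduction}\label{sec:overview}

Table~\ref{tab:compare} compares our results with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{|p{1.05in}|p{0.9in}|p{0.9in}|p{1.65in}|}
\hline
\textbf{Source} & \textbf{Unfair case} & \textbf{Fair case} & \textbf{Status}\\ \hline
\cite{DR} & thresholds met & not met & \cnp-complete\\ \hline
\cite{Fel,FGKP,FGRW,GS} & $\ge 1-\varepsilon$ & $\le\varepsilon$ & \cnp-hard\\ \hline
\cite{FGKP} & $\ge 1-\gamma$ & $\le\gamma$ &
 hard under randomized quasi-polynomial reductions\\ \hline
Theorem~\ref{thm:main} & $\ge 1-\varepsilon$ & $\le n^{-1+\varepsilon}$ & \cnp-hard\\ \hline
Corollary~\ref{cor:limits} & $\ge 1-\varepsilon$ & $\le n^{-1+o(1)}$ &
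 not \cnp-hard, given ETH\\ \hline
\end{tabular}
\smallskip
\caption{Bounds on the largest disparity in the two cases to be distinguished.
Each class has $n$ instances and there are $m$ PSVs. The constants
$\varepsilon,\lambda>0$ are arbitrarily small, and
$\gamma=2^{-\log^{1-\lambda}m}$.}
\label{tab:compare}
\end{table}

\head{Why we need exact cancellation.} A common way to prove such results is to
design two distributions that no group can distinguish and then sample the
classes from them. Sampling leaves an imbalance of order $\sqrt n$ on any group
whose probability is bounded away from 0 and 1. We instead assemble the classes
from many small \emph{blocks}. In the fair case, each group is balanced
\underline{exactly} in almost every block. The total imbalance is then at most
the number of exceptional blocks times the size of a block.

\head{How we build the blocks.} Let $N$ be the current number of blocks.
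\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item From Label Cover we obtain blocks with one person in each class. The
fraction of exceptional blocks is inverse polylogarithmic.
\item We combine $O(d^2)$ blocks into one that is exceptional only if more than
$d$ of its parts are. The new block has size only $d^{O(d)}$. Taking $d$ of
order $\log N/\log\log N$ leaves $N^{1-c}$ exceptional blocks for an absolute
constant $c>0$. The block size is an arbitrarily small power of $N$.
\item We index the blocks by a finite plane and combine them along arithmetic
progressions whose differences lie on a parabola. By point-line incidence
bounds, this lowers the exponent $1-c$. A constant number of rounds brings it
close to 0.
\end{enumerate}
Each combination loses very little disparity in the unfair case.

\section{A Gap Formulation for Count-Based Unfairness}\label{sec:form}

An \emph{instance} (a person) is a vector in $\{0,1\}^m$ giving the values of
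$m$ PSVs. Different people may have the same values, so a class is a multiset,
and all counts include multiplicity. We consider a target class $\TT$ and
another class $\OO$, each of size $n$. Logarithms are to base 2.

\begin{definition}
A set $Z$ of PSVs \textbf{covers} an instance if some PSV of $Z$ equals $1$ in
that instance. A \textbf{group} is a subset of $\{0,1\}^m$ defined by zero or
more \textbf{conditions}, each fixing a different PSV to $0$ or to $1$. The
\textbf{imbalance} of a group $g$ is $\bigl||\TT\cap g|-|\OO\cap g|\bigr|$, and
its \textbf{disparity} is its imbalance divided by $n$. We write
$\imb(\TT,\OO)$ for the largest imbalance of any group.
\end{definition}

For fractions $\alpha<\beta$, the UDSC problem \cite{DR} asks whether some $Z$
covers at most an $\alpha$ fraction of the target class and at least a $\beta$
fraction of each other class. The vectors not covered by $Z$ form a group,
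which we call $g_Z$. Therefore the numbers of instances that $Z$ covers in
$\TT$ and in $\OO$ differ by at most $\imb(\TT,\OO)$.

\head{Example:} Let $\OO$ consist of the $m$ unit vectors. Let $\TT$ consist of
one all-ones vector and $m-1$ zero vectors. Every group with one condition has
imbalance 0. Yet the set of all PSVs covers all of $\OO$ and only one instance
of $\TT$.

\smallskip
For a fixed $\varepsilon\in(0,1/2)$, we study the following promise problem.

\head{Gap Unfairness Detection} (Gap-UDSC$_\varepsilon$)

\uhead{Given:} Classes $\TT$ and $\OO$ of $n$ instances each, over
$m\le n^{\varepsilon}$ PSVs, where $n^{\varepsilon}<(1-\varepsilon)n$.

\uhead{Question:} Which of the following cases holds?
\begin{itemize}[noitemsep,topsep=2pt]
\item \emph{Unfair:} some $Z$ covers all of $\OO$ and at most $\varepsilon n$
instances of $\TT$.
\item \emph{Fair:} $\imb(\TT,\OO)\le n^{\varepsilon}$.
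\end{itemize}

\head{Note:} The fair case excludes under-representation in either class. It
also applies to groups that mix PSVs with their negations.

\section{Extension to Systems of Blocks}\label{sec:blocks}

\begin{definition}
A \textbf{block} of \textbf{width} $W$ is a pair $(T,O)$ of multisets of $W$
instances each. A group $g$ \textbf{splits} the block if
$|T\cap g|\ne|O\cap g|$. A \textbf{system} is a list of $N$ blocks $(T_e,O_e)$
of the same width over the same PSVs.
\begin{itemize}[noitemsep,topsep=2pt]
\item It is \textbf{$\eta$-separable} if some $Z$ covers every instance of
every $O_e$, and at most an $\eta$ fraction of the instances of all the $T_e$
taken together.
\item It is \textbf{$\delta$-balanced} if every group splits at most $\delta N$
blocks.
\end{itemize}
\end{definition}

\head{Resizing.} We can extend a system to any number $N'\ge N$ of blocks by
repeating its list cyclically. Each block then appears at most
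$\lceil N'/N\rceil\le 2N'/N$ times, so $\eta$ and $\delta$ at most double.

\smallskip
The next lemma extends the example of Section~\ref{sec:form} from one condition
to $d$ conditions while keeping the classes small. For integers $b\ge20$ and
$d\ge2$, let $q(b,d)$ be the power of two in $[b^2d^2,\,2b^2d^2)$.

\begin{lemma}\label{lem:design}
Let $q=q(b,d)$. In time $q^{O(d)}$ one can construct multisets $P_0,P_1$ of
strings in $\{0,1\}^q$, of the same size $w$ with $1\le w\le q^{2d}$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep,topsep=2pt]
\item their restrictions to any set of at most $d$ coordinates are equal as
multisets;
\item every string of $P_1$ is nonzero;
\item at most an $8/b$ fraction of the strings of $P_0$ are nonzero.
\end{enumerate}
\end{lemma}

\head{Proof:} See Section~\ref{app:design} of the supplement.

\smallskip
Consider $q$ blocks $(T_j,O_j)$ of width $W$ over $m$ PSVs. Put $X_j^0=T_j$ and
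$X_j^1=O_j$. Their \emph{$(b,d)$-composition} is the block
\[
T^*=\biguplus_{y\in P_0}X_1^{y_1}\times\dots\times X_q^{y_q},\qquad
O^*=\biguplus_{y\in P_1}X_1^{y_1}\times\dots\times X_q^{y_q}.
\]
It has width $wW^q$. Its instances are concatenations of $q$ segments, so there
are $qm$ PSVs. Every group over these PSVs is a product
$g_1\times\dots\times g_q$ of groups over the original PSVs.

\begin{lemma}\label{lem:compose}
(a) Suppose that, for each $j$, the set $Z$ covers all of $O_j$ and an $\eta_j$
fraction of $T_j$. Then the union of the $q$ copies of $Z$ covers all of $O^*$
and at most an $8/b+\sum_j\eta_j$ fraction of $T^*$.

\noindent
(b) If $g_1\times\dots\times g_q$ splits $(T^*,O^*)$, then $g_j$ splits
$(T_j,O_j)$ for more than $d$ indices $j$.
\end{lemma}

\head{Proof:} (a) Each $y\in P_1$ has some $y_j=1$, so each instance of $O^*$
has a covered segment. A uniform instance of $T^*$ comes from a nonzero $y$ with
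probability at most $8/b$. Given $y=0$, its $j$th segment is covered with
probability $\eta_j$. A union bound gives the claim.

(b) The string $y$ contributes $\prod_j|g_j\cap X_j^{y_j}|$ members of the
group. This number depends only on those $y_j$ for which $g_j$ splits
$(T_j,O_j)$. If there are at most $d$ such indices, its sums over $P_0$ and
$P_1$ agree by Lemma~\ref{lem:design}(i). \QED

\section{Computational Intractability of the Gap Problem}\label{sec:hard}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon\in(0,1/2)$, Gap-UDSC$_\varepsilon$ is \cnp-hard
under deterministic polynomial-time many-one reductions. This remains true when
$n$ is required to exceed any fixed constant.
\end{theorem}

\head{Proof:} See Section~\ref{app:hard} of the supplement.

\begin{corollary}\label{cor:hard}
Fix $\varepsilon\in(0,1/2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep,topsep=2pt]
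\item UDSC is \cnp-complete for all fixed rationals $0<\alpha<\beta\le1$ and
any fixed number $K\ge2$ of classes of equal size. The same holds if every
class is tried as the target.
\item It is \cnp-hard to approximate $\imb(\TT,\OO)$ within a factor
$n^{1-\varepsilon}$.
\item Given $2n$ labeled examples over $m\le n^{\varepsilon}$ Boolean
variables, it is \cnp-hard to distinguish whether some monomial agrees with at
least a $1-\varepsilon$ fraction of them, or every monomial agrees with at most
a $1/2+n^{-1+\varepsilon}$ fraction.
\end{enumerate}
\end{corollary}

\head{Proof:} (a) Membership in \cnp{} is clear. Apply Theorem~\ref{thm:main}
with a parameter $\varepsilon'<\min\{\alpha,1/2\}$ and take $K-1$ copies of
$\OO$. The unfair case gives a solution. In the fair case, the coverage of any
two classes differs by at most $n^{\varepsilon'}$, which is less than
$(\beta-\alpha)n$ for large $n$.

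(b) With parameter $\varepsilon/2$, the values in the two cases differ by a
factor of at least $(1-\varepsilon/2)n^{1-\varepsilon/2}$. This exceeds
$n^{1-\varepsilon}$ for large $n$.

(c) Label $\TT$ positive and $\OO$ negative. The monomial defining a group $g$
agrees with $n+|\TT\cap g|-|\OO\cap g|$ examples. In the unfair case take
$g=g_Z$. \QED

\head{Note:} The exponent in (b) is optimal. If $\TT\ne\OO$ as multisets, some
group consisting of one vector has imbalance at least 1, which gives an
$n$-approximation. In (c), the advantage is at most
$m^{-(1-\varepsilon)/\varepsilon}$, so it can be made smaller than any fixed
inverse polynomial in $m$.

\section{Short Explanations and the Limits of Intractability}\label{sec:limits}

Davidson and Ravi seek an explanation of unfairness that uses few PSVs. We
bound the number of PSVs needed in terms of the tolerance, measured in people.

\begin{theorem}\label{thm:short}
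Let $|\TT|=|\OO|=n$, let $D\ge0$ be an integer and let
$h=\lceil\log 2n\rceil$. From any group of imbalance greater than $D$, one can
delete all but at most $(4D+6)h^2+1$ conditions so that the imbalance is still
greater than $D$. Hence one can decide whether $\imb(\TT,\OO)>D$ in time
$(2m+1)^{O((D+1)h^2)}$.
\end{theorem}

\begin{corollary}\label{cor:limits}
(a) Assuming ETH, Theorem~\ref{thm:main} fails if the bound $n^{\varepsilon}$
in the fair case is replaced by any function $D(n)=n^{o(1)}$.

\noindent
(b) Assuming $\cp\ne\cnp$, it fails if the bound $\varepsilon n$ in the unfair
case is replaced by $0$.
\end{corollary}

\head{Proofs:} See Section~\ref{app:limits} of the supplement.

\section{Related Work}

Earlier work bears on ours in three ways.

\head{Auditing.} Kearns et al.\ \cite{KNRW} showed that auditing for subgroup
fairness is equivalent to weak agnostic learning. The \cnp-completeness proof
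of \cite{DR} is a direct reduction from Set Cover. N\v{e}me\v{c}ek et al.\
\cite{MSD} study the quantity $\imb(\TT,\OO)/n$ under the name maximum subgroup
discrepancy.

\head{Agnostic Learning of Monomials.} The closest result to ours is Feldman's
\cnp-hardness of agreement $1-\varepsilon$ versus $1/2+\varepsilon$
\cite{Fel}. It was extended to halfspace hypotheses by Feldman et al.\
\cite{FGRW} and to functions of constantly many halfspaces by Ghoshal and Saket
\cite{GS}, in both cases for constant $\varepsilon$. Under a stronger
complexity assumption, \cite{FGKP} allows
$\varepsilon=2^{-\log^{1-\lambda}m}$. We improve the bound in the fair case to
its optimal exponent, assuming only $\cp\ne\cnp$. We do not treat halfspaces,
and our error in the unfair case is an arbitrarily small constant, whereas it
is subconstant in the quasi-polynomial reduction of \cite{FGKP}.

\head{Sources of the Techniques.} Lemma~\ref{lem:design} is a dual form of the
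approximate degree lower bound for OR \cite{NS}, also known as bounded
indistinguishability \cite{BIVW}. Interpolation at squares comes from
\v{S}palek \cite{Spa}, and mixtures of product distributions with matching
moments are used in \cite{FGRW}. We add limited independence to make the
multisets small. Lemma~\ref{lem:compose} is a form of dual block composition
(see \cite{BT}). Our first stage follows the usual pattern of reductions from
two-prover games to covering problems \cite{LY,Fel}.

Zuckerman \cite{Zuc}, building on \cite{BKSSW}, iterated a point-line incidence
condenser to derandomize the $n^{1-\varepsilon}$ hardness of Clique. Our third
stage adapts that idea. To keep the disparity near 1 we need many maps, every
two of which form an incidence structure. Up to a change of coordinates, our
maps are vertical projections of the Heisenberg group, whose link with planar
incidences appears in \cite{FOP}. Finally, Theorem~\ref{thm:short} adapts the
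restriction argument of Knop et al.\ \cite[Lemma~3.1]{KLMY} for sparse
polynomials.

\section{Summary and Conclusions}

Unless $\cp=\cnp$, every efficient audit that rejects all nearly segregated
divisions must also reject some division in which every group is balanced to
within $n^{\varepsilon}$ people. For tolerances of $n^{o(1)}$ people, short
explanations exist and give a subexponential audit. We leave open how fast the
covered fraction of $\TT$ in the unfair case can tend to zero while the problem
stays \cnp-hard.

\clearpage
\appendix

\begin{center}
\fbox{{\Large\textbf{Supplementary Material}}}
\end{center}

\noindent
We twice use the following consequence of Chebyshev's inequality. If $X$ is a
sum of pairwise independent $0/1$ variables and $E[X]>0$, then
\begin{equation}\label{eq:cheb}
\Pr[X=0]\le \mathrm{Var}(X)/E[X]^2\le 1/E[X].
\end{equation}

\section{Additional Material for Section~\ref{sec:blocks}}

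\subsection{Statement and Proof of Lemma~\ref{lem:design}}\label{app:design}

\uhead{Statement of Lemma~\ref{lem:design}:} For $q=q(b,d)$, one can construct
in time $q^{O(d)}$ two multisets $P_0,P_1$ in $\{0,1\}^q$ of size
$1\le w\le q^{2d}$ such that (i) they agree on any $d$ or fewer coordinates,
(ii) $P_1$ has no zero string, and (iii) at most an $8/b$ fraction of $P_0$ is
nonzero.

\head{Proof:} For each integer $0\le t\le q$, fix a set $S_t\subseteq\FF_q$ of
size $t$. Choose a uniform polynomial $f$ over $\FF_q$ of degree less than $d$.
Let $\mu_t$ be the distribution of the string indexed by $j\in\FF_q$ whose
$j$th bit is 1 iff $f(j)\in S_t$. Any $d$ of these bits are independent, each
with mean $t/q$. So the probability of a given pattern on at most $d$
coordinates is a polynomial in $t$ of degree at most $d$. Also, $\mu_0$ is
concentrated on the zero string, and $\mu_b(0)\le1/b$ by (\ref{eq:cheb}).

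We interpolate at the nodes $b^2k^2\le q$, for $0\le k\le d$. Every real
polynomial $F$ of degree at most $d$ satisfies
\begin{equation}\label{eq:lagrange}
F(b)=\sum_{k=0}^d\lambda_kF(b^2k^2),\qquad
\lambda_k=\prod_{\substack{0\le j\le d\\ j\ne k}}\frac{1/b-j^2}{k^2-j^2}.
\end{equation}
The product of the denominators has absolute value $(d!)^2$ for $k=0$ and
$(d-k)!\,(d+k)!/2$ for $k\ge1$. Both divide $(2d)!$, so $b^d(2d)!\,\lambda_k$ is
an integer. For $k\ge1$, the product of the numerators has absolute value at
most $(d!)^2/(bk^2)$. Since $(d!)^2\le(d-k)!\,(d+k)!$, we get
$|\lambda_k|\le2/(bk^2)$. Thus $\sum_{k\ge1}|\lambda_k|\le4/b$. Taking $F=1$ in
(\ref{eq:lagrange}) now gives $|\lambda_0-1|\le4/b$.

Define the signed measure
\[
\nu=\sum_{k=0}^d\lambda_k\,\mu_{b^2k^2}-\mu_b .
\]
With $\Lambda=b^d(2d)!\,q^d$, all values of $\Lambda\nu$ are integers. Put
$\Lambda|\nu(y)|$ copies of $y$ into $P_0$ if $\nu(y)>0$, and into $P_1$ if
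$\nu(y)<0$.

By (\ref{eq:lagrange}), $\nu$ gives mass zero to every pattern on at most $d$
coordinates. This proves (i), and the empty pattern gives $|P_0|=|P_1|$. Next,
\[
\nu(0)\ge(1-4/b)-4/b-1/b>1/2,
\]
which proves (ii) and $w\ge1$. The positive part of $\nu$ has mass at most
$\sum_{k\ge1}|\lambda_k|\le4/b$ on nonzero strings, which proves (iii). Its
total mass is at most $\sum_k|\lambda_k|\le2$, so
\[
w\le2\Lambda\le2(4bd^2q)^d\le q^{2d}.
\]
Listing the $q^d$ polynomials $f$ lets us compute $\nu$ in time $q^{O(d)}$.
\QED

\section{Additional Material for Section~\ref{sec:hard}}\label{app:hard}

\subsection{Published Results Used in the Reduction}

A Label Cover input consists of a bipartite multigraph $(U,V,E)$, an alphabet
$\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling
$L:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(L(v))$ is defined and equals
$L(u)$. The \emph{value} is the largest fraction of edges satisfied by a
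labeling. Let $s$ be the size of the input, with $|\Sigma|\le s$. The problem
$\LC_C$ is to distinguish value 1 (a \emph{yes input}) from value at most
$(\log s)^{-C}$ (a \emph{no input}).

\head{Fact 1} (\cite[Corollary~1.4]{DS}, building on \cite{MR}).
For every constant $C>0$, $\LC_C$ is \cnp-hard.

\head{Fact 2} (a special case of \cite[Theorem~1.5]{GUV}).
There is an absolute constant $c_0\ge2$ with the following property. For every
integer $\ell\ge2$ and every $0<\delta\le1/\ell$, there are a power of two $M$
with $1/\delta\le M\le\delta^{-c_0}$ and a map
\[
\Ext:\{0,1\}^{4\ell}\times[M]\to\{0,1\}^{\ell},
\]
computable in time polynomial in $\ell$ and $\log(1/\delta)$. Whenever $x$ is
uniform on a set of at least $2^{2\ell}$ strings and $y$ is independent and
uniform on $[M]$, the output $\Ext(x,y)$ is within total variation distance
$\delta$ of uniform.

\smallskip
The cited theorem gives seed length $O(\log\ell+\log(1/\delta))$, which is
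$O(\log(1/\delta))$ here. The lower bound on $M$ is obtained by adding unused
seed bits.

\head{Fact 3.} Let $I$ be the number of incidences between $k\ge2$ points and
$k$ lines in $\FF_p^2$, where $p$ is prime. Then $I\le k^2/p+k\sqrt p$
\cite[Theorem~3]{Vinh}. If $k^{11}=o(p^{15})$, then $I=O(k^{22/15})$
\cite[Theorem~3]{SdZ}.

\smallskip
In what follows, $s$ is assumed to be large in terms of all fixed constants.
Smaller inputs can be solved by exhaustive search and mapped to fixed outputs.

\subsection{Blocks of Width One}

\begin{lemma}\label{lem:one}
Fix an integer $C\ge1$ and let $\theta=(\log s)^{-C}$. There is a
polynomial-time map from inputs of $\LC_{2C+1}$ to systems of width one. It
sends yes inputs to $\theta$-separable systems and no inputs to
$\theta$-balanced systems.
\end{lemma}

\uhead{Intuitive idea:} The PSVs are vertex-label pairs. To split the block of
an edge $(u,v)$, a set of PSVs must give $v$ a label while avoiding a random
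forbidden set of labels at $u$. This is unlikely if it suggests many different
labels for $u$.

\head{Proof:} Let $R$ be the power of two in $[1/\theta,2/\theta)$. Let $H$ be
a polynomial-size family of maps $h:\Sigma\to[R]$ whose values are uniform and
pairwise independent. Truncated affine maps over a field of characteristic two
give such a family. The PSVs are the elements of $V\times\Sigma$, and we
identify an instance with its set of PSVs of value 1.

Let $B_v=\{v\}\times\Sigma$. Let $A_{u,h}$ be the set of pairs $(v',a)$ such
that, for some edge $e'=(u,v')$, either $\pi_{e'}(a)$ is undefined or
$h(\pi_{e'}(a))=1$. For each edge $e=(u,v)$ and each $h\in H$, form the block
\[
T_{e,h}=\{A_{u,h}\},\qquad O_{e,h}=\{A_{u,h}\cup B_v\}.
\]

Suppose $L$ satisfies every edge, and let $Z=\{(v,L(v)):v\in V\}$. Then $Z$
meets every $B_v$. It meets $A_{u,h}$ only if $h(L(u))=1$, which has
probability $1/R\le\theta$. So the system is $\theta$-separable.

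Suppose the value is at most $(\log s)^{-2C-1}\le\theta^2/2$. We first consider
a group of the form $g_Z$. It splits the block $(e,h)$, with $e=(u,v)$, exactly
when $Z$ meets $B_v$ and misses $A_{u,h}$. Call $e$ \emph{live} if this happens
for some $h$. Let $\Gamma_u$ be the set of all defined values $\pi_{e'}(a)$
with $e'=(u,v')\in E$ and $(v',a)\in Z$.

Give each $v$ a label $a_v$ with $(v,a_v)\in Z$ if one exists. Give each $u$ a
uniform label from $\Gamma_u$ if that set is nonempty. Label the other vertices
arbitrarily. If $e=(u,v)$ is live, then $\pi_e(a_v)$ is defined and lies in
$\Gamma_u$, so $e$ is satisfied with probability $1/|\Gamma_u|$. On the other
hand, $Z$ misses $A_{u,h}$ only if $h$ avoids the value 1 on $\Gamma_u$. By
(\ref{eq:cheb}), this has probability at most $R/|\Gamma_u|$. Hence the
fraction of blocks split by $g_Z$ is at most
\[
\frac1{|E|}\sum_{e=(u,v)\ \mathrm{live}}\frac{R}{|\Gamma_u|}
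\;\le\;R\cdot\frac{\theta^2}{2}\;\le\;\theta .
\]

To handle all groups, output $R$ copies of this system on disjoint sets of
PSVs, with each instance equal to 0 outside its own copy. Separability is
preserved. A group whose conditions all require the value 0 acts on each copy
as some $g_Z$, so the bound above applies. Any other group contains instances
from at most one copy, so it splits at most a $1/R\le\theta$ fraction of the
blocks. \QED

\subsection{A Polynomially Small Fraction of Split Blocks}

\begin{lemma}\label{lem:poly}
There is an absolute constant $c\in(0,1/3)$ with the following property. For
all fixed $\eta,\kappa\in(0,1)$, there are a constant $C'$ and a
polynomial-time map from inputs of $\LC_{C'}$ to systems with $N\ge s$ blocks,
width at most $N^{\kappa}$ and at most $N^{\kappa}$ PSVs. It sends yes inputs
to $\eta$-separable systems and no inputs to $N^{-c}$-balanced systems.
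\end{lemma}

\uhead{Intuitive idea:} We compose $q$ blocks at a time. There are too many
$q$-tuples to use them all. So we use the extractor to select a short list of
blocks, and then choose from that list with limited independence.

\head{Proof:} Let $C=\max\{6,\lceil2/\kappa\rceil\}$. Apply
Lemma~\ref{lem:one} with $C+1$ in place of $C$, so that $C'=2C+3$. Suppose the
result has $N_0$ blocks and $m_0$ PSVs. Let $\ell$ be the least integer with
$2^{\ell}\ge(sN_0m_0)^{\lceil1/\kappa\rceil}$, and put $\delta=\ell^{-C}$.
Resize the system so that its blocks are indexed by $\{0,1\}^{\ell}$. Since
$\ell=\Theta(\log s)$, we have $2(\log s)^{-C-1}\le\delta$. So the resized
system is $\delta$-separable for yes inputs and $\delta$-balanced for no
inputs.

\uhead{Construction.} Take $\Ext$ and $M$ from Fact~2, and set
\[
b=\max\{20,\lceil16/\eta\rceil\},\qquad
d=\lceil\ell/\log(1/\delta)\rceil,\qquad q=q(b,d).
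\]
Since $d=\Theta(\ell/\log\ell)$, for large $s$ we have
\begin{equation}\label{eq:params}
2\le d<q\le\ell^2\le M,\qquad 2q\le\delta^{-1/2},\qquad
\ell\le(d+1)\log(1/\delta)\le2\ell .
\end{equation}
Identify $[M]$ with $\FF_M$ and fix distinct points
$\xi_1,\dots,\xi_q\in\FF_M$. For each $x\in\{0,1\}^{4\ell}$ and each polynomial
$f$ over $\FF_M$ of degree at most $d$, output the $(b,d)$-composition of the
blocks with indices
\[
e_j=\Ext(x,f(\xi_j)),\qquad 1\le j\le q .
\]

\uhead{Size.} There are $N=2^{4\ell}M^{d+1}$ blocks. By (\ref{eq:params}),
\[
2^{4\ell}\le N\le2^{(4+2c_0)\ell}.
\]
Also $d\log\ell\le2\ell/C$, so the width is at most
$q^{2d}\le\ell^{4d}\le2^{8\ell/C}\le N^{\kappa}$. The number of PSVs is
$qm_0\le\ell^22^{\kappa\ell}\le N^{\kappa}$. The running time is
$2^{O(\ell)}$, which is polynomial in $s$.

\uhead{Yes inputs.} Let $Z$ witness $\delta$-separability. Let
$G\subseteq\{0,1\}^{\ell}$ index the blocks whose single $T$-instance is
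covered by $Z$. Its density is at most $\delta$. For uniform $(x,f)$, Fact~2
gives $\Pr[e_j\in G]\le2\delta$ for each $j$. Averaging
Lemma~\ref{lem:compose}(a) over $(x,f)$ shows that the output is separable with
parameter $8/b+2q\delta\le\eta$.

\uhead{No inputs.} Fix a group $g_1\times\dots\times g_q$. Let $G_j$ index the
blocks split by $g_j$. Its density is at most $\delta$. Call $x$ \emph{heavy
for $j$} if $\Pr_y[\Ext(x,y)\in G_j]>2\delta$. Fewer than $2^{2\ell}$ strings
are heavy for $j$, since otherwise they would violate Fact~2. Thus a uniform
$x$ is heavy for some $j$ with probability at most $q2^{-2\ell}$.

Fix an $x$ that is heavy for no $j$. Over the choice of $f$, any $d+1$ of the
events $e_j\in G_j$ are independent, and each has probability at most
$2\delta$. By (\ref{eq:params}), more than $d$ of them occur with probability
at most
\[
\binom{q}{d+1}(2\delta)^{d+1}\le(2q\delta)^{d+1}\le\delta^{(d+1)/2}
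\le2^{-\ell/2}.
\]
By Lemma~\ref{lem:compose}(b), the fraction of output blocks that are split is
at most
\[
q2^{-2\ell}+2^{-\ell/2}\le2^{-\ell/3}\le N^{-c},\qquad
\text{where } c=\frac1{12+6c_0}.
\]
This constant does not depend on $\eta$ or $\kappa$. \QED

\subsection{Lowering the Exponent}

\begin{lemma}\label{lem:round}
Fix $\sigma\in(0,1/3]$, $\rho\in[\sigma,1-\sigma]$ and an integer $b\ge20$, and
let $q=q(b,2)$. A system with $N$ blocks, width $W$ and $m$ PSVs, where $N$ is
sufficiently large, can be transformed in polynomial time into a system with
$N'\ge N$ blocks, width at most $q^4W^q$ and $qm$ PSVs, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep,topsep=2pt]
\item if the input is $\eta$-separable, the output is
$(8/b+2q\eta)$-separable;
\item if every group splits at most $N^{\rho}$ input blocks, then every group
splits at most $(N')^{\rho-\sigma/50}$ output blocks.
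\end{enumerate}
\end{lemma}

\head{Proof:} By Bertrand's postulate, there is a prime $p$ with
$N\le p^2\le4N$. For large $N$ we have $p>q$. Resize the system so that its
blocks are indexed by $\FF_p^2$. For each $(x,y,z)\in\FF_p^3$, output the
$(b,2)$-composition of the blocks with indices
\[
\phi_j(x,y,z)=(x+jy,\;z+jy^2),\qquad 1\le j\le q .
\]
Then $N'=p^3$, and the width and number of PSVs are as stated. Since $q$ is a
constant, the time is polynomial.

(a) The resized system is $2\eta$-separable. For a uniform triple, each
$\phi_j$ is uniform on $\FF_p^2$. The claim follows by averaging
Lemma~\ref{lem:compose}(a).

(b) Fix a group $g_1\times\dots\times g_q$, and let $G_j\subseteq\FF_p^2$ index
the blocks split by $g_j$. Then
\[
|G_j|\le2N^{\rho-1}p^2\le8N^{\rho}\le k,\qquad
\text{where } k=\lceil8p^{2\rho}\rceil .
\]
If the block $(x,y,z)$ is split, then by Lemma~\ref{lem:compose}(b) there are
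$i\ne j$ with $\phi_i(x,y,z)\in G_i$ and $\phi_j(x,y,z)\in G_j$. We count these
triples for a fixed pair $i,j$.

Write $\phi_i(x,y,z)=(u,v)$, $\phi_j(x,y,z)=(u',v')$ and $t=i-j$, which is
nonzero in $\FF_p$. Then $u-u'=ty$ and $v-v'=ty^2$. So the two images determine
$y$, and hence the whole triple. They also satisfy $t(v-v')=(u-u')^2$, that is,
\[
tv-u^2=-2u'u+\bigl((u')^2+tv'\bigr).
\]
Associate with $(u,v)\in G_i$ the point $(u,\,tv-u^2)$. Associate with
$(u',v')\in G_j$ the line $Y=-2u'X+(u')^2+tv'$. Both associations are
injective, because $t\ne0$ and $p$ is odd. Thus distinct triples give distinct
incidences between at most $k$ points and at most $k$ lines. For large $p$ we
have $k\le p^2$, so we may enlarge both sets to size exactly $k$. Let $I$ be
their number of incidences.

If $\rho\le2/3$, then $k^{11}=O(p^{44/3})=o(p^{15})$, and Fact~3 gives
\[
I=O\bigl(p^{44\rho/15}\bigr)=O\bigl((N')^{\rho-\rho/45}\bigr).
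\]
If $\rho>2/3$, the other bound in Fact~3 gives
\[
I=O\bigl(p^{4\rho-1}+p^{2\rho+1/2}\bigr)
 =O\bigl((N')^{\rho-(1-\rho)/3}+(N')^{\rho-(2\rho-1)/6}\bigr),
\]
where $(1-\rho)/3\ge\sigma/3$ and $(2\rho-1)/6>1/18$. In both cases
$I=O((N')^{\rho-\sigma/45})$. There are fewer than $q^2$ pairs $i,j$, and $q$ is
a constant. So for large $N$, at most $(N')^{\rho-\sigma/50}$ blocks are split.
\QED

\subsection{Statement and Proof of Theorem~\ref{thm:main}}

\uhead{Statement of Theorem~\ref{thm:main}:} For every fixed
$\varepsilon\in(0,1/2)$, Gap-UDSC$_\varepsilon$ is \cnp-hard under
deterministic polynomial-time many-one reductions, even when $n$ must exceed
any fixed constant.

\head{Proof:} We first choose the constants, in the following order.
\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item Take the absolute constant $c$ from Lemma~\ref{lem:poly}. Put
$\sigma=\min\{c,\varepsilon/2\}$ and $\rho_i=1-c-i\sigma/50$. Let $r$ be the
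least index with $\rho_r\le\varepsilon/2$. Then $\rho_i\in[\sigma,1-\sigma]$
for $0\le i<r$.
\item Put $\eta_r=\varepsilon$. For $i=r,r-1,\dots,1$, define
\[
b_i=\max\{20,\lceil16/\eta_i\rceil\},\qquad q_i=q(b_i,2),\qquad
\eta_{i-1}=\eta_i/(4q_i).
\]
Then $8/b_i+2q_i\eta_{i-1}\le\eta_i$.
\item Put $Q=q_1\cdots q_r$ and $\kappa=\varepsilon/(4Q)$.
\end{enumerate}

\smallskip
Apply Lemma~\ref{lem:poly} with $\eta_0$ and $\kappa$. Its source problem is
\cnp-hard by Fact~1. Let the resulting system have $N_0$ blocks and width
$W_0\le N_0^{\kappa}$. For $i=1,\dots,r$, apply Lemma~\ref{lem:round} with
$\sigma$, $\rho_{i-1}$ and $b_i$. There are constantly many rounds, so the
total time is polynomial.

The final system has $N\ge N_0\ge s$ blocks. For large $s$, its width $W$ and
number of PSVs $m$ satisfy
\[
W=O\bigl(W_0^{Q}\bigr)=O\bigl(N_0^{\varepsilon/4}\bigr)\le N^{\varepsilon/2},
\qquad m\le QN_0^{\kappa}\le N^{\varepsilon}.
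\]
Output $\TT=\biguplus_eT_e$ and $\OO=\biguplus_eO_e$. Each class has
$n=NW\ge s$ instances, and $m\le n^{\varepsilon}$.

For a yes input, the system after round $i$ is $\eta_i$-separable, by
induction. Since $\eta_r=\varepsilon$, the unfair case holds.

For a no input, every group initially splits at most $N_0^{1-c}=N_0^{\rho_0}$
blocks. By induction, every group splits at most
$N^{\rho_r}\le N^{\varepsilon/2}$ blocks of the final system. A split block
contributes at most $W$ to the imbalance, and any other block contributes
nothing. Hence
\[
\imb(\TT,\OO)\le N^{\varepsilon/2}W\le N^{\varepsilon}\le n^{\varepsilon},
\]
and the fair case holds. \QED

\section{Additional Material for Section~\ref{sec:limits}}\label{app:limits}

We use the following form of Markov's inequality for polynomials. It is due to
Ehlich and Zeller and to Rivlin and Cheney; see \cite{NS}.

\head{Fact 4.} Let $u\ge1$ be an integer. Let $P$ be a real polynomial with
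$|P(j)|\le1$ for $j=0,1,\dots,u$, and suppose $|P'(x)|\ge\gamma>0$ for some
real $x\in[0,u]$. Then $(\deg P)^2\ge\gamma u/(\gamma+2)$.

\subsection{Statement and Proof of Theorem~\ref{thm:short}}

\uhead{Statement of Theorem~\ref{thm:short}:} Let $D\ge0$ be an integer and
$h=\lceil\log2n\rceil$. Every group of imbalance greater than $D$ has a subset
of at most $(4D+6)h^2+1$ conditions that also defines a group of imbalance
greater than $D$. Whether $\imb(\TT,\OO)>D$ can be decided in time
$(2m+1)^{O((D+1)h^2)}$.

\head{Proof:} Take an inclusion-minimal subset of the conditions whose group
has imbalance greater than $D$. Let $t$ be its size. We may assume $t\ge2$. For
$y\in\{0,1\}^t$, let $g^y$ be the group that keeps condition $i$ iff $y_i=0$,
and put
\[
F(y)=|\TT\cap g^y|-|\OO\cap g^y| .
\]
Then $|F(0)|\ge D+1$, and by minimality $|F(y)|\le D$ for $y\ne0$. An instance
lies in $g^y$ iff $y_i=1$ for every condition $i$ that it violates. So $F$ is a
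signed sum of $2n$ multilinear monomials.

Let $u=\lfloor t/2\rfloor$. Choose a uniform set of $u$ variables and set the
others to 0. A monomial of degree greater than $h$ survives with probability at
most $2^{-h-1}\le1/(4n)$. Hence some choice leaves a polynomial of degree at
most $h$. Fix this choice.

For $0\le j\le u$, let $P(j)$ be the average of $F/F(0)$ over the points of
weight $j$ in the remaining $u$ variables. A monomial of degree $k$ averages to
$\binom jk/\binom uk$, so $P$ extends to a real polynomial of degree at most
$h$. We have $P(0)=1$ and $|P(j)|\le D/(D+1)$ for $1\le j\le u$. By the mean
value theorem, $|P'(x)|\ge1/(D+1)$ for some $x\in[0,1]$. Fact~4 gives
$h^2\ge u/(2D+3)$. Therefore
\[
t\le2u+1\le(4D+6)h^2+1 .
\]
The algorithm tries all groups with at most this many conditions. \QED

\subsection{Proof of Corollary~\ref{cor:limits}}

(a) ETH implies that 3SAT on $v$ variables has no deterministic
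$2^{o(v)}$-time algorithm. Suppose 3SAT reduces in polynomial time to the
modified problem. After removing repeated clauses, a formula has size
polynomial in $v$. So the output has $n,m\le v^{a}$ for some constant $a\ge1$.
Let $\theta=1/(2a)$. For all $n$ above some constant,
\[
D(n)\le\lfloor n^{\theta}\rfloor<(1-\varepsilon)n .
\]
In the unfair case, $g_Z$ has imbalance at least $(1-\varepsilon)n$. Hence
Theorem~\ref{thm:short} with tolerance $\lfloor n^{\theta}\rfloor$
distinguishes the two cases in time $2^{O(\sqrt v\log^3v)}$. For bounded $n$,
only boundedly many PSVs differ as functions on the population, and exhaustive
search decides whether the unfair case holds. This contradicts ETH.

(b) Let $Z_0$ be the set of PSVs that equal 0 throughout $\TT$. A set covers no
instance of $\TT$ iff it is contained in $Z_0$. So the modified unfair case
holds iff $Z_0$ covers all of $\OO$, which can be checked in polynomial time.
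\QED

\end{document}
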